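# Prime-Power Probes and the Distinguishing Power of the 1-State Game Player Fingerprint: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fingerprint of a game player records its length-weighted outcomes against a parametrized probe. The main theorem of Tsang's model asserts that, for 1-state probes and positive length weights, two players share a fingerprint exactly when they give equal total probability to every indistinguishable class of histories. Its published proof varies the probe's parameters independently near zero, in effect letting the move probabilities sum to at most 1. On that domain the theorem is proved here for all games and players by one inequality, evaluated at negative powers of primes. On the domain of the published definition, where the probabilities sum to exactly 1, the "only if" direction is shown to be false whenever the player has at least two moves. An exact criterion on that domain is then derived for players obeying the laws of probability.**

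***Index Terms*—Dirichlet series, fingerprinting, game theory, stochastic automata**

## I. Introduction

A strategy for an iterated game can be encoded in many ways, so strategies are best compared through their play. *Fingerprinting*, developed by Ashlock and Kim for Prisoner's Dilemma [1], does this by matching a player against a parametrized opponent, the probe, and recording the result as a function of the parameters. The first question about such a summary is which players it fails to separate.

In [2] Tsang extends the method to arbitrary iterated games, with a probabilistic finite state transducer as the probe. The main result, [2, Theorem 3], concerns 1-state probes and positive length weights. It sorts histories into classes and states that two fingerprints coincide if and only if the players have the same total on each class. The proof expands the fingerprint as a multivariate power series about $\vec 0$. It then uses an identity theorem, proved by induction with Taylor series, and a further argument with one-sided derivatives at the boundary. We know of no other proof, and of no published correction.

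That argument takes $\vec 0$ to be a corner of the parameter space, with every coordinate axis entering the space. This holds for a product of *solid* simplices, where move probabilities sum to at most 1. It fails for the space defined in [2], where they sum to exactly 1. The difference matters: **with its domain read literally, the theorem is false, so it cannot be proved in that form.**

This paper gives a short proof on the solid domain that the original argument requires, with no other change to the hypotheses or conclusion (Theorem 2). The proof uses no derivatives, induction or identity theorem, and shows that one fixed sequence of probes is enough. For the literal domain we give a counterexample (Theorem 3) and, for players obeying the laws of probability, a necessary and sufficient condition (Theorem 4).

The tools are classical. Substituting powers of primes into a power series is Bohr's correspondence with Dirichlet series [3], and is used to separate monomials by Grigoriev and Karpinski [4] and Ben-Or and Tiwari [5]. Isolating the first nonzero term is the usual proof of uniqueness for Dirichlet series [6, Theorem 11.3]. We borrow these ideas but assume none of these results.

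Section II fixes notation and Section III defines the fingerprint and the classes. Section IV proves the three theorems. Section V has Prisoner's Dilemma examples and a comparison with [2], and Section VI concludes.

## II. Preliminary Definitions

*Notation:* Write $\mathbb N^*=\{1,2,\dots\}$, and $\chi_A$ for the indicator of an event $A$.

*Definition 1:* A *game* has finite nonempty movesets $\Gamma_1$ for the player and $\Gamma_2$ for the probe. Put $G_i=|\Gamma_i|$ and $G=G_1G_2$. A *history* of length $n\ge1$ is a pair $h=(w,z)\in\Gamma_1^n\times\Gamma_2^n$. It *ends with* the move-pair $(w_n,z_n)$. There are $G^n$ histories of length $n$.

*Definition 2:* A *player* $P$ is specified by a function $\rho_P$ from histories to $[0,1]$, where $\rho_P(w,z)$ is read as the probability of playing $w$ against $z$. Call $P$ *possible* if it draws each move from a distribution determined by the moves seen so far, and $\rho_P(w,z)$ is the product of the probabilities of $w_1,\dots,w_n$.

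*Definition 3:* A *length weight* is a function $\mu:\mathbb N^*\to[0,1]$ with $\sum_n\mu(n)\le1$. It is *nonvanishing* if $\mu(n)>0$ for all $n$.

## III. Definitions and Lemmas

As in [2], a 1-state probe makes its first move blind and afterwards reacts to the player's latest move. Its inputs along $(w,z)$ are therefore $u_1=\emptyset$ and, for $i\ge2$, $u_i=w_{i-1}$. If the player moves first within each round, then $u_i=w_i$ for $i\ge 2$ instead. The theorems cover both cases.

*Definition 4:* Let $E=(\{\emptyset\}\cup\Gamma_1)\times\Gamma_2$. A *probe* is a nonnegative vector $\vec v=(r_e)_{e\in E}$, where $r_{ab}$ is the probability of answering input $a$ with move $b$. The two parameter spaces are

$$\mathcal M_1=\Big\{\vec v\ge0\ \Big|\ \sum_b r_{ab}=1\ \ \forall a\Big\},\qquad 
\mathcal M_1^{\le}=\Big\{\vec v\ge0\ \Big|\ \sum_b r_{ab}\le1\ \ \forall a\Big\}.$$

A probe in $\mathcal M_1^{\le}$ may be thought of as leaving the game with the remaining probability.

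*Definition 5:* The *fingerprint* of $P$ has, for each move-pair $m\in\Gamma_1\times\Gamma_2$, the component

$$\mathcal F_P(\vec v)_m=\sum_{n=1}^\infty\mu(n)\sum_{\substack{(w,z)\text{ of length }n\\ \text{ending with }m}}\rho_P(w,z)\prod_{i=1}^n r_{u_iz_i}. \tag{1}$$

Call the inner sum the *round-$n$ term*. All terms are nonnegative, so (1) is defined in $[0,\infty]$ even for players that are not possible.

*Definition 6:* For $e\in E$, let $C(h,e)$ count the indices $i$ with $(u_i,z_i)=e$. Two histories lie in the same *indistinguishable class* if they end with the same move-pair and have the same count for every $e\in E$.

The counts determine the length, and those with input $\emptyset$ record the probe's first move. These are thus the classes of [2, Definition 8]. Let $\mathcal K_m$ be the set of classes ending with $m$. For a class $K$, with length $n_K$ and counts $C(K,e)$, write

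$$\rho_P(K)=\sum_{h\in K}\rho_P(h),\qquad \vec v^{\,K}=\prod_{e\in E}r_e^{C(K,e)}.$$

The following regrouping is also the first step in [2].

*Lemma 1:* For every player, probe and move-pair,

$$\mathcal F_P(\vec v)_m=\sum_{K\in\mathcal K_m}\mu(n_K)\,\rho_P(K)\,\vec v^{\,K}.$$

*Proof:* The product in (1) equals $\vec v^{\,K}$ throughout the class $K$, and nonnegative terms may be regrouped freely. ■

## IV. Theoretical Properties

Given players $P_1,P_2$, put

$$d_K=\mu(n_K)\big(\rho_{P_1}(K)-\rho_{P_2}(K)\big).$$

Fix distinct primes $p_e>G$, one for each $e\in E$, and define the probes

$$\vec v_s=(p_e^{-s})_{e\in E},\qquad s\in\mathbb N^*.$$

Their entries are less than $1/G_2$, so they lie in $\mathcal M_1^\le$.

*Theorem 2:* Let $\mu$ be nonvanishing. For any two players the following are equivalent:

1. $\rho_{P_1}(K)=\rho_{P_2}(K)$ for every class $K$;
2. $\mathcal F_{P_1}\equiv\mathcal F_{P_2}$ on $\mathcal M_1^{\le}$;
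3. $\mathcal F_{P_1}(\vec v_s)=\mathcal F_{P_2}(\vec v_s)$ for infinitely many $s$.

*Proof:* Lemma 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose condition 1 fails. As $\mu$ is nonvanishing, some $\mathcal K_m$ contains a class with $d_K\ne0$.

Label each $K\in\mathcal K_m$ by the integer $\ell_K=\prod_e p_e^{C(K,e)}$, so that $\vec v_s^{\,K}=\ell_K^{-s}$. By unique factorization the labels are distinct. The classes of length $n$ have labels at least $G^n$ and together contain at most $G^n$ histories, whence

$$\sum_{K\in\mathcal K_m}\frac{|d_K|}{\ell_K}\le\sum_n\mu(n)\le1.$$

The same count shows that both fingerprints are finite at each $\vec v_s$.

Among the classes in $\mathcal K_m$ with $d_K\neq0$, let $J$ have the least label, $L$. Every other one has $\ell_K^{-s}\le\ell_K^{-1}(L+1)^{1-s}$, so

$$\big|\mathcal F_{P_1}(\vec v_s)_m-\mathcal F_{P_2}(\vec v_s)_m\big|
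=\Big|\sum_{K\in\mathcal K_m}\frac{d_K}{\ell_K^{s}}\Big|
\ \ge\ \frac{|d_J|}{L^{s}}-\frac1{(L+1)^{s-1}}. \tag{2}$$

The right side is positive for all large $s$, so condition 3 fails. ■

The model in [2] also admits generalized weights, which may add to (1) a limiting average of the round-$n$ terms. Theorem 2 is unaffected by this. Condition 1 equates the terms of every round, and at $\vec v_s$ the round-$n$ term is at most $(G/(G+1))^n$, so the added average is zero there.

Since $\mathcal M_1\subset\mathcal M_1^\le$, equal class totals give equal fingerprints on $\mathcal M_1$ too. We now show that the converse fails on $\mathcal M_1$.

*Theorem 3:* In any game with $G_1\ge2$ there are two possible players that differ in a class total, yet have the same fingerprint on $\mathcal M_1$ for every $\mu$.

*Proof:* Take distinct moves $\mathrm C,\mathrm D\in\Gamma_1$. Both players ignore the probe and play C in all rounds except 2 and 4. In round 2 each chooses C or D by a fair coin. In round 4, $P_1$ repeats its round-2 move, while $P_2$ plays the other of the two moves.

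Let $\vec v\in\mathcal M_1$ and $m=(m_1,m_2)$. In (1), hold $w$ fixed and sum over $z_1,\dots,z_{n-1}$. Since $\rho_P$ does not depend on $z$ and $\sum_b r_{ab}=1$, the round-$n$ term becomes

$$\mathbb E\big[\chi_{\{w_n=m_1\}}\,r_{u_nm_2}\big]. \tag{3}$$

This depends on the player only through the distribution of $(w_{n-1},w_n)$, or of $w_1$ if $n=1$. Two consecutive rounds include at most one of rounds 2 and 4, and each of $w_2,w_4$ is a fair choice for both players. These distributions therefore agree, and so do the fingerprints.

Now fix $b\in\Gamma_2$ and let $K$ be the class of $(\mathrm{CCCC},bbbb)$. Every history in $K$ has $w_2=w_4=\mathrm C$. Hence $\rho_{P_2}(K)=0$, whereas $\rho_{P_1}(K)\ge\rho_{P_1}(\mathrm{CCCC},bbbb)=1/2$. ■

On $\mathcal M_1$, the class totals must be replaced by certain weighted sums of them. Let $\pi$ be the product of the uniform probability measures on the simplices forming $\mathcal M_1$. For classes $J,K$, set $N_{ab}=C(J,ab)+C(K,ab)$ and

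$$B(J,K)=\int_{\mathcal M_1}\vec v^{\,J}\vec v^{\,K}\,d\pi
=\prod_{a\in\{\emptyset\}\cup\Gamma_1}\frac{(G_2-1)!\,\prod_bN_{ab}!}{\big(G_2-1+\sum_bN_{ab}\big)!}.$$

The second equality is Dirichlet's integral, and serves only to make the coefficients explicit. The proof below is the standard argument by moments.

*Theorem 4:* For any length weight $\mu$ and possible players $P_1,P_2$, we have $\mathcal F_{P_1}\equiv\mathcal F_{P_2}$ on $\mathcal M_1$ if and only if

$$\forall m\in\Gamma_1\times\Gamma_2,\ \forall J\in\mathcal K_m,\qquad\sum_{K\in\mathcal K_m}B(J,K)\,d_K=0. \tag{4}$$

*Proof:* Fix $m$ and let $f=\sum_{K\in\mathcal K_m}d_K\vec v^{\,K}$ be the difference of the two components. For possible players the round-$n$ terms are probabilities on $\mathcal M_1$. The terms of $f$ of length $n$ thus have total absolute value at most $2\mu(n)$, and the series converges absolutely and uniformly. Hence $f$ is continuous, and the sum in (4) equals $\int f\,\vec v^{\,J}d\pi$.

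($\Rightarrow$) If $f\equiv0$, these integrals vanish.

($\Leftarrow$) If they vanish, then $\int f^2d\pi=\sum_{J\in\mathcal K_m}d_J\int f\,\vec v^{\,J}d\pi=0$. Since $f$ is continuous and $\pi$ has full support, $f\equiv0$. ■

## V. Examples and Comparison

The examples are set in simultaneous Prisoner's Dilemma, with $\Gamma_1=\Gamma_2=\{\mathrm C,\mathrm D\}$.

### A. The Two Domains

Write $\sigma_a=r_{a\mathrm C}+r_{a\mathrm D}$, and take the players of Theorem 3. The only four-move opening ending in C is CCCC for $P_1$ and CDCC for $P_2$. Their round-4 terms for the move-pair CC therefore differ by

$$\tfrac12\,\sigma_\emptyset\,\sigma_{\mathrm C}\,(\sigma_{\mathrm C}-\sigma_{\mathrm D})\,r_{\mathrm{CC}}.$$

This polynomial is nonzero, but it vanishes on $\mathcal M_1$, where every $\sigma_a=1$. The class monomials are linearly dependent there, so their coefficients cannot be compared.

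### B. Deterministic Players

The failure on $\mathcal M_1$ also occurs for deterministic finite state players, which can draw their randomness from the probe by von Neumann's device [7]. Let $Q_1,Q_2$ cooperate except as follows:

- In round 4, both defect if $z_2z_3=\mathrm{DC}$.
- In round 6, $Q_1$ defects if $z_2z_3=\mathrm{DC}$, and $Q_2$ defects if $z_2z_3=\mathrm{CD}$.

Against a probe in $\mathcal M_1$ both events have probability $r_{\mathrm{CC}}r_{\mathrm{CD}}$. Each pair of consecutive moves thus has the same distribution for both players. Formula (3) still holds, since the two moves of a round are independent given the past. So the fingerprints agree on $\mathcal M_1$ for every $\mu$.

However, the class of $(\mathrm{CCCCCC},\mathrm{CCCDCC})$ consists of four histories, with the probe's single D in round 2, 3, 4 or 5. Its total is 3 for $Q_1$ and 2 for $Q_2$.

### C. Comparison

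The classes, the regrouping and the sufficiency of equal totals are due to Tsang [2]. The simplification is in necessity. Inequality (2) replaces the multivariate identity theorem [2, Lemma 1], its induction on the number of variables, and the boundary argument that follows [2, Theorem 3]. It needs only unique factorization and the fact that $(L/(L+1))^s\to0$.

On the solid domain the conclusion is also stronger. The original argument uses equality at all probes near $\vec 0$. Theorem 2 needs it only along one sequence, which depends on neither the players nor $\mu$.

## VI. Conclusions and Future Directions

For nonvanishing weights and 1-state probes that may leave the game, the fingerprint determines exactly the class totals, and a least-term estimate proves it. Probes that must always move reveal strictly less once the player has two moves. For possible players, condition (4) describes what they reveal. That condition is an infinite linear system, and a more combinatorial form of it would be useful. The corresponding question for probes with several states, raised in [2], is not addressed here.
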